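# Disk Power Spectrum: A Generically Complete Descriptor of Silhouettes

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnitudes of the disk harmonic coefficients or Zernike moments of an image are classical rotation invariants. They lose every phase and are therefore incomplete, a defect that the selective disk bispectrum repairs at linear cost. However, magnitudes are often applied to silhouettes, whose phases cannot be chosen freely. We ask whether magnitudes alone determine a silhouette, and prove that they generically do. There is an open and dense set of smooth silhouettes, each of which is determined by its disk power spectrum among *all* smooth silhouettes, up to rotation and reflection. No convexity, connectedness or zero-padding is required, and the same result holds for Zernike magnitudes. We also show that (i) an arbitrarily sparse selection of magnitudes suffices, (ii) one bit of the bispectrum removes the reflection, and (iii) genericity cannot be dropped, even for strictly convex shapes.

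## 1 Introduction

Rotating an image changes only the phases of its Zernike moments [2] and of its disk harmonic (DH) coefficients [4]. Their magnitudes have therefore long served as shape descriptors [3, 4]. On gray-level images they are far from complete: each conjugate pair of coefficients can be given any phase, and the result is again a real image on the disk.

Myers Lantow and Miolane [1] restore the relative phases with the selective disk bispectrum (SDB), which is complete under a nonvanishing condition. In their experiments, the DH power spectrum nevertheless ties with the SDB on a dataset of cell silhouettes. This suggests a question. Changing the phases of a binary image usually destroys its binarity. *Does the power spectrum of a silhouette lose anything besides orientation and handedness?*

**Contributions.** We show that generically it does not.

- **Completeness from magnitudes (main contribution).** Under an explicit general position condition, a smooth silhouette is determined up to $O(2)$ by its DH magnitudes, and likewise by its Zernike magnitudes. The competing silhouette is only assumed to be smooth (Th. 1).
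- **Genericity.** The condition holds on an open and dense set, also among centered silhouettes (Th. 2).
- **Selection.** A fixed, arbitrarily sparse set of magnitudes is enough. Finitely many are enough among trigonometric polynomial boundaries of bounded degree (Th. 3, Cor. 1).
- **What magnitudes miss.** The sign of one SDB component generically resolves the reflection, and exceptional convex silhouettes exist (Cor. 2, Prop. 1).

## 2 Background

**Silhouettes.** A *silhouette* is a nonempty compact region $\Omega$ in the open unit disk, bounded by finitely many disjoint $C^\infty$ Jordan curves. Silhouettes carry the $C^\infty$ topology of their boundary parametrizations.

**Disk Harmonics and Zernike Moments.** We treat two cases in parallel. For $n\ge0$ and $k\ge1$, set

$$\text{(D)}\quad M_{nk}(\Omega)=\int_\Omega J_n(\lambda_{nk}r)\,e^{-\mathrm in\theta}\,dx,\qquad \text{(Z)}\quad M_{nk}(\Omega)=\int_\Omega R^n_{n+2k-2}(r)\,e^{-\mathrm in\theta}\,dx .$$

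In case (D), $\lambda_{nk}$ is the $k$-th positive zero of the Bessel function $J_n$. The DH coefficient $a_{n,k}$ is a known positive multiple of $M_{nk}$, and the numbers $|a_{n,k}|^2$ form the *disk power spectrum*. In case (Z), $R^n_l$ is the radial Zernike polynomial, and we put $\lambda_{nk}=n+2k-1$. In both cases $|M_{nk}|$ is invariant under $O(2)$, the group of rotations and reflections fixing the origin.

**Homometry.** Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. We write a finite weighted point set as an element $\mu=\sum_i c_i[z_i]$ of the group ring $\mathbb C[\mathbb T^2]$, with $\mu^*=\sum_i\bar c_i[-z_i]$. Two such sets are *homometric* if $\mu\mu^*=\tilde\mu\tilde\mu^*$. Since distinct characters are linearly independent, this is equivalent to

$$\Big|\sum_i c_ie^{\mathrm iz_i\cdot v}\Big|=\Big|\sum_j\tilde c_je^{\mathrm i\tilde z_j\cdot v}\Big|\quad\text{for all }v\in\mathbb Z_{\ge0}^2 .$$

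## 3 Related Works

**Complete rotation invariants.** Flusser's basis [5] and the SDB [1], a subset of the disk bispectrum [6], achieve generic completeness by retaining relative phases. We are not aware of an earlier completeness theorem for DH or Zernike magnitudes on smooth shapes.

**Second moments with a prior.** Bendory et al. [7] recover generic sums of point masses or Gaussians from the second moment of cryo-EM. Bendory, Dym, Edidin and Suresh [8] treat general compact groups, for signals in a generic linear image of a low-dimensional semi-algebraic set. These classes are finite-dimensional, and the full second moment is used. On the disk, that moment consists of all products $a_{n,k}a^*_{n,k'}$. Our class is fixed and infinite-dimensional, and we use only the diagonal $k=k'$.

**Phase retrieval for sets.** The closest geometric result is the theorem of Averkov and Bianchi [9]: among planar convex bodies, $|\widehat{1_K}|$ determines $K$ up to translation and point reflection. High-frequency asymptotics were applied to that problem in [10]. Its data are the modulus of an entire function on the whole plane. Our data are the moduli of coefficients in an orthogonal basis, with no oversampling. From the theory of homometric sets, we borrow the factorization method of Rosenblatt and Seymour [11], and cyclic examples of the kind found by Patterson [12].

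## 4 Theory: Completeness of Magnitudes on Silhouettes

All proofs are in the appendices. Parametrize $\partial\Omega$ by arclength $s$, with $\Omega$ on the left. Let $\nu$ be the outward normal and let $\perp$ denote rotation by $+90^\circ$, so that $x_s=\nu^\perp$ and $\nu_s=\kappa\nu^\perp$. Put

$$h=x\cdot\nu,\qquad q=x\cdot\nu^\perp,\qquad\text{so that}\qquad h_s=\kappa q,\quad q_s=1-\kappa h .$$

| Case | $\Theta(t)$ | position $y$ | $\varphi(y)$ | $w(p)$ |
|---|---|---|---|---|
| (D) | $t$ | $t/\sqrt{1-p^2}$ | $1-y^2$ | $\arccos p$ |
| (Z) | $\arcsin t$ | $\frac2\pi\arcsin t$ | $\cos^2(\pi y/2)$ | $\pi/2$ |

Table 1: **The two descriptors differ only in four functions.**

**Definition 1 (Levels and Branches).** Let $\ell=q\,\Theta'(h)$. The *level* of a boundary point $x$ is $p=|\ell|\in[0,1)$, and we put $u=1-p^2$. If $p>0$, let $\omega_\alpha=(\cos\alpha,\sin\alpha)$ be the unit normal with $x\cdot\omega_\alpha^\perp>0$. Set $t=x\cdot\omega_\alpha$, and define the *position* $y\in(-1,1)$ by Tab. 1.

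A point is *critical* if $\ell_s=0$. A level in $(0,1)$ is *regular* if it contains no critical point. Near a noncritical point of positive level, the boundary is an arc parametrized by $u$, which we call a *branch*. Its *amplitude* is $A=|\Theta'(h)\ell_s|^{-1/2}$. A dot denotes $d/du$.

In case (D), the normal line at $x$ is a chord of the disk at distance $p$ from the center, and $y$ locates $x$ along that chord. In both cases,

$$x=t\,\omega_\alpha+\frac{p}{\Theta'(t)}\,\omega_\alpha^\perp,\qquad d\,\Theta(t)=p\,d\alpha, \tag{1}$$

$$1-|x|^2=u\varphi(y),\qquad A^2=\Big|\frac{d}{du}\big(u\varphi(y)\big)\Big| . \tag{2}$$

The differential identities follow from $\alpha_s=\kappa$, $(|x|^2)_s=2q$ and $u_s=-2\ell\ell_s$. A rotation adds a constant to $\alpha$ and fixes $y$. Reflection in the horizontal axis sends $(y,\alpha)$ to $(-y,\pi-\alpha)$. Both preserve $p$ and $A$.

A *test function* for $N$ branches is a real polynomial of degree at most 6 in $u$, the $\dot y_i$, and the $y_i$. In case (Z), each $y_i$ is replaced by the pair $\cos\pi y_i,\ \sin\pi y_i$. A test function is *nonzero* if it is nonzero as a function of independent variables $(u,y,\dot y)\in\mathbb R^{2N+1}$.

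**Definition 2 (General Position).** A silhouette is in *general position* if:

- **(G1)** $\ell$ is a Morse function, and its critical points have distinct positive levels.
- **(G2)** At each level $p\in(0,1)$, no nonzero test function vanishes to infinite order along the branches through the noncritical points of that level.

Every statement below holds in both cases unless one is specified.

**Theorem 1 (Completeness).** *Let $\Omega$ be in general position and let $\tilde\Omega$ be any silhouette. Then $|M_{nk}(\tilde\Omega)|=|M_{nk}(\Omega)|$ for all $n,k$ if and only if $\tilde\Omega=g\Omega$ for some $g\in O(2)$.*

**Theorem 2 (Genericity).** *The silhouettes in general position contain an open and dense set. This open set is also dense among silhouettes with centroid at the origin.*

We outline the proof of Th. 1. First, the magnitudes with $n/\lambda_{nk}\approx p$ are an interference pattern with one wave for each boundary point of level $p$. The pattern reveals amplitudes and differences of positions, but not a common offset of the positions.

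Next, we use that the image is binary. By (2), the position of a branch dictates its amplitude, so each branch imposes a differential equation on the unknown offset. In general position, two of these equations force the offset to vanish. They also exclude competitors whose extra waves cancel.

Finally, we glue the resulting local congruences across levels.

### 4.1 Selecting Magnitudes

Call a set of indices *thick* if it contains blocks $(n_j,k_j)+\{0,\dots,j\}^2$, $j\ge1$, such that $\lambda_{n_jk_j}\to\infty$, the ratios $n_j/\lambda_{n_jk_j}$ are dense in $(0,1)$, and $n_j=0$ infinitely often. The blocks may be arbitrarily far apart, so a thick set can be arbitrarily sparse.

**Theorem 3 (Selective Completeness).** *Let $\Omega$ be in general position and let $\tilde\Omega$ be any silhouette. If*

$$|M_{nk}(\tilde\Omega)|=|M_{nk}(\Omega)|+o(\lambda_{nk}^{-2})\quad\text{as }\lambda_{nk}\to\infty\text{ in a thick set}, \tag{3}$$

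*then $\tilde\Omega=g\Omega$ for some $g\in O(2)$.*

This contains Th. 1. For a bandlimited statement, let $\mathcal P_d$ be the class of silhouettes bounded by at most $d$ curves, each parametrized by trigonometric polynomials of degree at most $d$. By Th. 2, the members of $\bigcup_d\mathcal P_d$ in general position are dense among all silhouettes.

**Corollary 1 (Finite Bandlimit).** *For each $d$ there is $\Lambda_d<\infty$ such that the magnitudes with $\lambda_{nk}\le\Lambda_d$ determine every $\Omega\in\mathcal P_d$ in general position, within $\mathcal P_d$ and up to $O(2)$.*

### 4.2 What Magnitudes Miss

A reflection conjugates the SDB coefficient $b_{2,1,1}=a_{1,1}^2a_{2,1}^*$ of [1].

**Corollary 2 (One Bit of Bispectrum).** *On an open and dense set of silhouettes, the disk power spectrum and the sign of $\operatorname{Im}b_{2,1,1}$ determine the silhouette, among all silhouettes, up to rotation.*

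**Proposition 1 (Exceptional Silhouettes).** *There are two strictly convex silhouettes, inequivalent under $O(2)$, with the same DH magnitudes and the same Zernike magnitudes.*

## 5 Conclusion

For gray-level images, a complete rotation invariant must retain relative phases. For a generic smooth silhouette, those phases are already encoded in the magnitudes, and the bispectrum adds only handedness.

**Limitations.** These are uniqueness results for smooth binary images. We give no stability estimate, numerical inversion, or bound on $\Lambda_d$. The argument uses high frequencies, so it does not predict classification accuracy at a given resolution.

## A From Magnitudes to Homometric Sets

Tildes refer to $\tilde\Omega$. To a boundary point of level $p>0$ we attach

$$z=\big(w(p)\,y-\alpha,\ \pi y\big)\in\mathbb T^2 .$$

Since $|y|<1$, the point $z$ determines $y$, then $\alpha$, then $x$ by (1). Distinct points of one level thus have distinct $z$.

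**Lemma 1.** *Assume (3), and let $p$ be regular for both silhouettes. There are weights with $|c_i|=A_i$ and $|\tilde c_j|=\tilde A_j$ such that $\sum c_i[z_i]$ and $\sum\tilde c_j[\tilde z_j]$, taken over the points of level $p$, are homometric. In particular,*

$$\sum_iA_i^2=\sum_j\tilde A_j^2 . \tag{4}$$

*Proof.* **Boundary integral.** Write $\lambda=\lambda_{nk}$. We claim that, up to a unimodular factor depending only on $(n,k)$,

$$M_{nk}=\frac1{2\pi\lambda}\int_{\partial\Omega}\int_0^{2\pi}(\omega_\alpha\cdot\nu)\,e^{\mathrm i(\lambda\Theta(x\cdot\omega_\alpha)-n\alpha)}\,d\alpha\,ds . \tag{5}$$

In case (D), combine the divergence theorem with

$$\int_0^{2\pi}e^{\mathrm i\lambda x\cdot\omega_\alpha-\mathrm in\alpha}\,d\alpha=2\pi\mathrm i^nJ_n(\lambda r)e^{-\mathrm in\theta}.$$

In case (Z), let $T_\lambda$ and $U_{\lambda-1}=T_\lambda'/\lambda$ be the Chebyshev polynomials, and use the identity [13]

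$$\int_0^{2\pi}U_{\lambda-1}(x\cdot\omega_\alpha)e^{-\mathrm in\alpha}\,d\alpha=2\pi R^n_{\lambda-1}(r)e^{-\mathrm in\theta}.$$

The divergence theorem produces $T_\lambda=\frac12(\mathrm i^{-\lambda}e^{\mathrm i\lambda\Theta}+\mathrm i^{\lambda}e^{-\mathrm i\lambda\Theta})$. Since $\lambda\equiv n+1\pmod 2$, the substitution $\alpha\mapsto\alpha+\pi$ shows that the two terms contribute equally. This proves (5).

**Stationary phase.** The phase $\Theta(x\cdot\omega_\alpha)-(n/\lambda)\alpha$ is stationary exactly when $\omega_\alpha=\varsigma\nu$ and $\varsigma\ell=n/\lambda$ for a sign $\varsigma$. Its Hessian in $(s,\alpha)$ there is

$$\begin{pmatrix}-\varsigma\kappa\Theta'(t)&\varsigma\Theta'(t)\\ \varsigma\Theta'(t)&q^2\Theta''(t)-t\Theta'(t)\end{pmatrix},\qquad t=\varsigma h .$$

Because $\Theta$ is odd and $\ell_s=(1-\kappa h)\Theta'(h)+\kappa q^2\Theta''(h)$, the determinant is $-\Theta'(h)\ell_s$. Stationary phase with parameters [14, §7.7] gives, uniformly for $n/\lambda$ near $p$,

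$$\lambda^2|M_{nk}|=\Big|\sum_i\epsilon_iA_ie^{\mathrm iF_i}\Big|+O(\lambda^{-1}),\qquad F_i=\lambda\Theta(t_i)-n\alpha_i . \tag{6}$$

Here the branches are evaluated at level $n/\lambda$, and the $\epsilon_i$ are unimodular constants. By (1), $dF_i=\Theta(t_i)\,d\lambda-\alpha_i\,dn$.

**Passing to the limit.** Take a sequence of blocks of the thick set whose corners $(n,k)$ satisfy $n/\lambda\to p$, and fix integers $a,b\ge0$. In case (Z), $\lambda_{n+a,k+b}-\lambda_{nk}=a+2b$. In case (D), the Bessel zeros satisfy [15]

$$\sqrt{\lambda^2-n^2}-n\arccos(n/\lambda)=\pi(k-\tfrac14)+o(1)$$

as $\lambda\to\infty$ with $n/\lambda$ bounded away from 1. Hence

$$\lambda_{n+a,k+b}-\lambda_{nk}\to\frac{a\arccos p+\pi b}{\sqrt{1-p^2}} .$$

In both cases the increment of $F_i$ tends to $z_i\cdot(a,b)$.

Pass to a subsequence on which all factors $e^{\mathrm iF_i}$ and $e^{\mathrm i\tilde F_j}$ converge at the corners. Then (3) and (6) give homometry. The coefficient of $[0]$ gives (4). ∎

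## B Factorization of Homometric Sets

**Lemma 2.** *Let $\mu=\sum_{l\le N}c_l[z_l]$ and $\tilde\mu=\sum_{j\le\tilde N}\tilde c_j[\tilde z_j]$ be homometric, each with distinct points and nonzero weights. Suppose the $z_l-z_N$, $l<N$, are independent over $\mathbb Z$, and that $N\ge3$ or $N=2\ge\tilde N$.*

*After possibly replacing $\tilde\mu$ by $\tilde\mu^*$, there are nonempty index sets $C_1,C_2$, a point $\zeta$, and rationals $\rho_{il}\in[0,1]$ with $\rho_{ii}>0$, such that for $i=1,2$:*

*(a) $\tilde z_j-z_i-\zeta$ has finite order for every $j\in C_i$.*

*(b) $\sum_{j\in C_i}|\tilde c_j|^2=\sum_l\rho_{il}|c_l|^2$.*

*(c) If $\rho_{11}=\rho_{22}=1$, there are a point $\zeta'$, a number $\vartheta>0$ and indices $j(1),\dots,j(N)$, with $j(i)\in C_i$, such that $\tilde z_{j(l)}=z_l+\zeta'$ and $|\tilde c_{j(l)}|=\vartheta|c_l|$ for all $l$.*

*Proof.* **Two points.** If $N=2\ge\tilde N$, homometry gives $\tilde N=2$ and $\tilde z_1-\tilde z_2=\pm(z_1-z_2)$. The two pairs of moduli have the same product and the same sum of squares. Label them so that $|\tilde c_i|=|c_i|$, fix the sign using $*$, and take $C_i=\{i\}$ and $\rho_{il}=\delta_{il}$.

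**Reduction to Laurent polynomials.** Let $N\ge3$. Write the group generated by all the points as $F\times\mathbb Z^d$ with $F$ finite, and let $v_l\in\mathbb Z^d$ be the free part of $z_l$. Each character $\chi$ of $F$ gives a ring homomorphism $\mu\mapsto\mu_\chi$ into the Laurent polynomial ring $\mathbb C[\mathbb Z^d]$. It commutes with $*$.

The polynomial $\mu_\chi$ is irreducible. To see this, extend the $v_l-v_N$ to a basis of $\mathbb Q^d$, and divide that basis by an integer $Q$ so that it spans a lattice containing $\mathbb Z^d$. In the resulting larger Laurent ring, $\mu_\chi$ is a monomial times

$$c_N'+c_1'Y_1^Q+\dots+c_{N-1}'Y_{N-1}^Q,\qquad c_l'\ne0 .$$

The part without $Y_1$ is nonconstant and squarefree, so Eisenstein's criterion applies. In any factorization of $\mu_\chi$, one factor is therefore a monomial.

Unique factorization applied to $\tilde\mu_\chi\tilde\mu_\chi^*=\mu_\chi\mu_\chi^*$ now gives

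$$\tilde\mu_\chi=\epsilon_\chi X^{m_\chi}\mu_\chi\quad\text{or}\quad\tilde\mu_\chi=\epsilon_\chi X^{m_\chi}\mu_\chi^*,\qquad|\epsilon_\chi|=1 .$$

Fix one such representation for each $\chi$, and give it the sign $\pm_\chi=+$ or $-$ respectively. Using $*$, arrange that the trivial character has sign $+$. Call its shift $m$.

**Conclusion.** Let $\zeta=(0,m)$, and let $C_i$ index the $\tilde z_j$ with free part $m+v_i$. This gives (a).

Let $\rho_{il}$ be the fraction of characters with $m_\chi\pm_\chi v_l=m+v_i$. The trivial character shows that $\rho_{ii}>0$, and Parseval's identity on $F$ gives (b).

If $\rho_{11}=\rho_{22}=1$, every character has sign $+$ and shift $m$. Hence $\tilde\mu=U\mu$ for a nonzero $U$ supported in $F\times\{m\}$. Choose $\zeta'$ in its support. As the $v_l$ are distinct, the weight of $\tilde\mu$ at $z_l+\zeta'$ is $U(\zeta')c_l$. This gives (c). ∎

## C Local Rigidity

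Write $\partial\Omega|_I$ for the boundary points with level in $I$. Let $N$ and $\tilde N$ count branches.

**Lemma 3.** *Assume the hypotheses of Th. 3. Let $I$ be an open interval of levels, regular for both silhouettes, on which $N\ge3$ or $N=2\ge\tilde N$. Then $\partial\tilde\Omega|_{I'}=g(\partial\Omega|_{I'})$ for some open subinterval $I'$ and some $g\in O(2)$.*

*Proof.* We use (G2) in the following form: a test function that vanishes along the branches on an interval is zero as a function of independent variables.

**Step 1: fixing the discrete data.** No nontrivial combination of the $\dot y_l$ vanishes on an interval. Hence $1,y_1,\dots,y_N$ are rationally independent outside a meager set of levels. At the remaining levels, Lemmas 1 and 2 apply. Reflecting $\tilde\Omega$ sends $\tilde z$ to $-\tilde z-(\pi,0)$, so the use of $*$ amounts to reflecting $\tilde\Omega$.

Put $\eta=\tilde y_{\min C_1}-y_1$. By (a), there are rationals $b_j$ with

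$$\tilde y_j=y_i+\eta+b_j\qquad(j\in C_i,\ i=1,2). \tag{7}$$

The choice of reflection and the data $C_i$, $\rho_{il}$, $b_j$, $j(l)$ range over a countable set. By Baire's theorem, they are constant on a set $E$ that is dense in some subinterval. We restrict to that subinterval and reflect $\tilde\Omega$ if needed. By continuity, (7) and the amplitude identity (b) hold throughout it.

By (2), $A_l^2=\varepsilon_l\frac{d}{du}(u\varphi(y_l))$ with a constant sign $\varepsilon_l$, and likewise for $\tilde A_j$. Put $\tau_i=y_i+\eta$. Integrating (b) and dividing by $u$ gives

$$\sum_{j\in C_i}\tilde\varepsilon_j\,\varphi(\tau_i+b_j)=\sum_l\varepsilon_l\rho_{il}\,\varphi(y_l)+\frac{\mathrm{const}}u,\qquad i=1,2. \tag{8}$$

We show next that $\eta$ is constant and $\rho_{11}=\rho_{22}=1$. Each relation used for this purpose becomes a test function after multiplication by at most $u^2$.

**Step 2, case (D).** Equation (8) reads

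$$a_i\tau_i^2+2e_i\tau_i=G_i ,$$

where $a_i=\sum_{j\in C_i}\tilde\varepsilon_j\in\mathbb Z$ and $e_i$ is constant. Here $G_i$ is a linear combination of $1,\ 1/u,\ y_1^2,\dots,y_N^2$, in which $y_i^2$ has coefficient $\varepsilon_i\rho_{ii}\neq0$.

Suppose $a_1=0$. Then $e_1\ne0$, since $G_1$ cannot vanish on an interval. Substituting $\tau_2=G_1/(2e_1)-y_1+y_2$ into the second equation gives an identity in independent variables. Its $y_1^4$ term forces $a_2=0$. Its term linear in $y_2$ then forces $e_2=0$, so $G_2=0$, a contradiction. Thus $a_1\ne0$, and symmetrically $a_2\neq0$.

Complete the squares, so that $\sigma_i=\tau_i+e_i/a_i$ satisfies $\sigma_i^2=H_i:=G_i/a_i+(e_i/a_i)^2$. With $\delta=\sigma_1-\sigma_2=y_1-y_2+\mathrm{const}$, we have

$$(H_1-H_2+\delta^2)^2=4\delta^2H_1 .$$

By (G2) this is an identity, so $H_1$ is the square of an affine form in $y$ over $\mathbb R(u)$. It contains $y_1^2$ and has no linear or mixed terms. Hence it is a multiple of $y_1^2$. Symmetrically, $H_2$ is a multiple of $y_2^2$.

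On a smaller interval, therefore, $\sigma_i=\beta_iy_i$ with constants satisfying $\beta_i^2=\rho_{ii}/|a_i|$. Differentiating $\delta$ gives

$$\beta_1\dot y_1-\beta_2\dot y_2=\dot y_1-\dot y_2, \tag{9}$$

so $\beta_1=\beta_2=1$. Thus $\eta$ is constant, and $\rho_{ii}=|a_i|$ is a positive integer, hence equal to 1.

**Step 2, case (Z).** Equation (8) reads

$$\operatorname{Re}\big(a_ie^{\mathrm i\pi\tau_i}\big)=G_i ,$$

where $a_i=\sum_{j\in C_i}\tilde\varepsilon_je^{\mathrm i\pi b_j}$ is an algebraic integer. Here $G_i$ is a linear combination of $1$, $1/u$ and the $\cos\pi y_l$, in which $\cos\pi y_i$ has coefficient $\varepsilon_i\rho_{ii}\ne0$. In particular $a_i\ne0$.

Put $\sigma_i=\pi\tau_i+\arg a_i$, so that $\cos\sigma_i=H_i:=G_i/|a_i|$. With $\delta=\sigma_1-\sigma_2=\pi(y_1-y_2)+\mathrm{const}$, we have

$$H_1^2+H_2^2-2H_1H_2\cos\delta=\sin^2\delta .$$

By (G2) this is an identity. It rearranges to $(H_2-H_1\cos\delta)^2=(1-H_1^2)\sin^2\delta$. Hence $1-H_1^2=S^2$ for a Laurent polynomial $S$ in the variables $\xi_l=e^{\mathrm i\pi y_l}$ over $\mathbb C(u)$.

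Then $H_1+\mathrm iS$ is a unit $c\,\xi^m$, so $2H_1=c\,\xi^m+c^{-1}\xi^{-m}$. Since $\xi_1$ and $\xi_1^{-1}$ occur in $H_1$ with the same nonzero coefficient, $H_1=\pm\cos\pi y_1$. Symmetrically, $H_2=\pm\cos\pi y_2$.

It follows that $\rho_{ii}^2=a_i\bar a_i$ is a positive rational algebraic integer, so $\rho_{ii}=1$. On a smaller interval, $\dot\sigma_i=\pi\beta_i\dot y_i$ with $\beta_i=\pm1$. Equation (9) again gives $\beta_i=1$, so $\eta$ is constant.

**Step 3: removing the constant.** Part (c) now applies on $E$. By continuity, $\tilde A_{j(1)}A_2=\tilde A_{j(2)}A_1$ on the interval. By (7), $\tilde y_{j(i)}=y_i+d_i$ with constants $|d_i|<2$. Set $B(y,\dot y)=\varphi(y)+u\varphi'(y)\dot y$. Then (2) gives, with a fixed sign,

$$B(y_1+d_1,\dot y_1)\,B(y_2,\dot y_2)=\pm B(y_2+d_2,\dot y_2)\,B(y_1,\dot y_1).$$

This has degree at most 6, so it is an identity. Setting $\dot y_1=\dot y_2=y_2=0$ shows that $\varphi(\cdot+d_1)$ is proportional to $\varphi$. Comparing zeros gives $d_1=0$.

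Hence $\vartheta=1$, and by (4) the $j(l)$ exhaust the branches of $\tilde\Omega$. The second coordinate of $\zeta'$ vanishes. Thus $\tilde y_{j(l)}=y_l$ for all $l$, and $\tilde\alpha_{j(l)}-\alpha_l$ does not depend on $l$. This holds on $E$, and so on the interval. By (1), the common difference is constant, and rotation by it maps the branches of $\Omega$ onto those of $\tilde\Omega$. ∎

## D Proof of Theorems 1 and 3

**Step 1: levels regular for $\Omega$ are regular for $\tilde\Omega$.** Let $p^*$ be regular for $\Omega$. By (4), there is $c>0$ with $|\tilde\ell_s|\ge c$ on all nearby levels that are regular for $\tilde\Omega$. Those levels are dense by Sard's theorem. Hence at every point with level near $p^*$, either $\tilde\ell_s=0$ or $|\tilde\ell_s|\ge c$.

The critical points of level $p^*$ therefore form an open and closed subset of $\partial\tilde\Omega$. But $\tilde\ell$ vanishes somewhere on each boundary curve, namely where $|x|$ is largest. So this subset is empty.

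By (G1), the regular levels of $\Omega$ form finitely many open intervals $J$. On each of them $N$ and $\tilde N$ are constant. If $N=0$, then $\tilde N=0$ by (4).

**Step 2: one congruence per interval.** Suppose $N\ge3$ or $N=2\ge\tilde N$ on $J$. Lemma 3 then applies in every subinterval of $J$. For each sign and each bijection $j(\cdot)$ of branches, consider the levels in $J$ at which $\tilde y_{j(l)}$ and $\pm y_l$ agree to infinite order for all $l$.

These finitely many sets are closed in $J$. They cover a dense subset by Lemma 3, and they are disjoint by (G2). So one of them is all of $J$.

After a reflection if necessary, $\tilde y_{j(l)}=y_l$ on $J$. By (1), each $\tilde\alpha_{j(l)}-\alpha_l$ is constant on $J$, and by Lemma 3 these constants agree. Hence $\partial\tilde\Omega|_J=g_J(\partial\Omega|_J)$ for some $g_J\in O(2)$.

**Step 3: intervals with two branches.** We show that $N=2$ implies $\tilde N\le2$, so that Step 2 covers every interval with $N>0$.

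For small levels $N\ge4$, because $\ell$ has at least two simple zeros. The number $N$ is even and changes by exactly 2 at each critical level. Once it is zero it stays zero, because $|\ell|$ attains 0 on every boundary curve. So an interval $J$ with $N=2$ is preceded by an interval $J^-$ with $N=4$. Let $p^*$ be their common endpoint.

By Step 2, exactly two branches of $\tilde\Omega$ over $J^-$ have bounded amplitude as $p\uparrow p^*$. By (4), all branches of $\tilde\Omega$ over $J$ have bounded amplitude as $p\downarrow p^*$. They therefore converge to distinct noncritical points and continue into $J^-$ with bounded amplitude. Thus $\tilde N\le2$ on $J$.

**Step 4: crossing a critical level.** Let $J,J'$ be adjacent intervals with $N>0$, meeting at $p^*$. Some branch $i$ of $\Omega$ crosses $p^*$ at a noncritical point $x_i$. Then $g_Jx_i$ is a noncritical point of $\partial\tilde\Omega$.

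Over $J'$, the branch through this point is the image under $g_{J'}$ of a branch $l$ of $\Omega$. That branch has bounded amplitude, so it also crosses $p^*$ at a noncritical point. By smoothness of $\partial\tilde\Omega$, the functions $(\det g_J)y_i$ and $(\det g_{J'})y_l$ agree to infinite order at $p^*$.

By (G2), $l=i$ and the determinants are equal. Since $g_Jx_i=g_{J'}x_i\ne0$, we get $g_J=g_{J'}$. One $g$ thus serves all intervals, and taking closures gives $g\,\partial\Omega\subset\partial\tilde\Omega$.

**Step 5: no extra curves.** On any other boundary curve of $\tilde\Omega$, the level takes only finitely many values. It is therefore identically zero, and the curve is a circle about the origin.

Apply (5) with $n=0$. Since 0 is a regular value of $\ell$, each curve of $\partial\Omega$ or $g\,\partial\Omega$ contributes $O(\lambda^{-2})$. By stationary phase in $\alpha$ alone, a circle of radius $R$ contributes

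$$\lambda^{-3/2}\big(c_+e^{\mathrm i\lambda\Theta(R)}+c_-e^{-\mathrm i\lambda\Theta(R)}\big)+O(\lambda^{-5/2}),\qquad c_\pm\ne0 .$$

Up to $o(1)$, these exponentials have frequencies $\pm\pi R$ in $k$ in case (D), and $\pm2\arcsin R$ in case (Z). All these frequencies are distinct modulo $2\pi$.

If any circle is present, a Vandermonde argument shows that $\lambda^{3/2}|M_{0k}(\tilde\Omega)|$ exceeds a fixed positive constant somewhere in every sufficiently long and late run of indices $k$. A thick set contains such runs, contradicting (3). Hence $\partial\tilde\Omega=g\,\partial\Omega$, and so $\tilde\Omega=g\Omega$. The converse in Th. 1 is the invariance of the magnitudes. ∎

## E Proof of Theorem 2

**Step 1: (G1).** This condition is open. In case (D), $\ell_s=1-\kappa h$, and in case (Z), $\ell_s=(1-\kappa hu)/\sqrt{1-h^2}$. So $h\ne0$ at a critical point, and there $\ell,\ell_s,\ell_{ss}$ can be varied independently through $q,\kappa,\kappa_s$. A failure of (G1) thus imposes two independent conditions at one point, or three at a pair of points. The multijet transversality theorem [16, Ch. II, Th. 4.13] shows that a dense set of boundaries avoids all of these.

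**Step 2: a finite certificate.** Fix a maximal regular interval $J$ with $N>0$, and a basis $P_1,\dots,P_K$ of the test functions. By linear independence, $\det[P_a(v_b)]$ is a nonzero analytic function of $v_1,\dots,v_K\in\mathbb R^{2N+1}$. It is thus nonzero arbitrarily close to the values of $(u,y,\dot y)$ at any $K$ distinct levels in $J$.

Such nearby values are realized by small deformations. On a branch, put $W(p)=\Theta(t)-p\alpha$. By (1), $\alpha=-W'$ and $\Theta(t)=W-pW'$. Add to $W$ a small function with compact support in $J$, and define a new arc by these formulas and (1). It satisfies $dx\cdot\omega_\alpha=0$, so it is again a branch with level $p$.

In this way we can adjust $(y,\dot y)$ independently on each branch at finitely many levels. We may therefore assume that, for each $J$, one such determinant is nonzero along the branches.

**Step 3: analytic approximation.** Approximate the boundary by trigonometric polynomial curves, preserving (G1) and the nonvanishing of these finitely many determinants. Call the result $\Omega_0$. For $\Omega_0$, no nonzero test function vanishes on all of an interval $J$.

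**Step 4: a neighborhood of $\Omega_0$ satisfies (G2).** Parametrize $J=(p_-,p_+)$ by

$$p=p_-+(p_+-p_-)\sin^2\sigma,\qquad\sigma\in[0,\pi/2].$$

Near a Morse critical point, the signed square root of $|p-p_\pm|$ is a coordinate on the boundary. Near level 0, so is $\ell$. Hence each branch extends smoothly to the closed $\sigma$-interval. It depends continuously on the silhouette in $C^\infty$, and it is analytic for $\Omega_0$. The same is true of

$$\sigma\mapsto(du/d\sigma)^6\,P(u,y,\dot y)$$

for every test function $P$.

For $\Omega_0$ and $P\ne0$, this analytic function is not identically zero, so its zeros have finite order. By compactness of $[0,\pi/2]$ and of the unit sphere of test functions, its derivatives up to some fixed order never vanish simultaneously. This persists for nearby silhouettes.

At any level, the branches through noncritical points are among the branches of an interval whose closure contains that level. So (G2) holds near $\Omega_0$.

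**Centered silhouettes.** If all boundary curves are circles about the origin, first replace one by a nearby centered ellipse. Then some arc has $\ell_s<0$. It is not a radial segment, on which $\ell_s=1$. So it contains two points with linearly independent position vectors.

Small normal displacements near these two points move the centroid in every direction and create no critical points. We use them to recenter after Step 1. We do the same after Step 2, with short arcs that avoid the levels chosen there. After Step 3, we recenter by a translation. ∎

## F Proofs of the Corollaries and the Proposition

*Proof of Corollary 1.* By Green's theorem, $M_{nk}$ is a real-analytic function of the coefficients of the oriented boundary curves, on the whole coefficient space. Missing curves are represented by constant ones. The coefficients of pairs in $\mathcal P_d$ lie in a fixed compact cube.

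By Frisch's theorem [17], the ring of germs of real-analytic functions along a compact cube is Noetherian. So finitely many of the functions $|M_{nk}(\Omega)|^2-|M_{nk}(\tilde\Omega)|^2$ generate the ideal generated by all of them. If these vanish at a pair, then all do, and Th. 1 applies. ∎

*Proof of Corollary 2.* Rotations preserve $b_{2,1,1}$ and reflections conjugate it. By Th. 1 and 2, it suffices to show that the open condition $\operatorname{Im}b_{2,1,1}\ne0$ is dense.

The real and imaginary parts of the two harmonics defining $a_{1,1}$ and $a_{2,1}$ are four linearly independent analytic functions. After a small deformation, $\partial\Omega$ passes through four points at which their evaluation matrix is invertible. Normal displacements near those points move $(a_{1,1},a_{2,1})$ through an open subset of $\mathbb C^2$. The function $\operatorname{Im}(a_{1,1}^2a_{2,1}^*)$ vanishes on no such subset. ∎

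*Proof of Proposition 1.* Let $\beta\ge0$ be a smooth function on the circle, supported in $(-\pi/13,\pi/13)$, with a unique maximum at 0. For $S\subset\mathbb Z/13\mathbb Z$, set

$$\Omega_S=\Big\{r\le\tfrac12+\epsilon\sum_{a\in S}\beta(\theta-2\pi a/13)\Big\}.$$

This silhouette is strictly convex for small $\epsilon>0$. It is a disk together with rotated copies of one bump, so

$$M_{nk}(\Omega_S)=M_{nk}(\text{disk})+M_{nk}(\text{bump})\sum_{a\in S}e^{-2\pi\mathrm ina/13}.$$

The disk contributes only when $n=0$.

In both $S=\{0,1,3,9\}$ and $S=\{0,1,4,6\}$, every nonzero residue occurs exactly once as a difference. For both sets, the sum therefore equals 4 when $13\mid n$ and has modulus $\sqrt3$ otherwise. All magnitudes agree.

An element of $O(2)$ relating the two silhouettes would match their points farthest from the origin. This is impossible, since the cyclic gaps between those points are $1,2,6,4$ for the first set and $1,3,2,7$ for the second. ∎
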